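# The Price of Nonnegative Influence Scores in Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

The influence score of a data point is the derivative of an estimate with respect to that point. Giordano and Broderick computed these scores for Gaussian mixtures with linear response variational Bayes (LRVB) and found that some are reversed: moving a point to the right moves a component mean to the left. We ask whether any estimator can avoid this, and at what cost. We determine the local minimax error for one coordinate of a component mean under a budget on the expected total negative influence. We assume that the dimension is at least two and that the components remain distinct when that coordinate is deleted. With all parameters unknown and generic covariances, there are two cases. If the component does not dominate the tails in any direction, there is an explicit positive threshold. Below it no estimator is locally uniformly consistent, and above it the parametric rate is attained, with a constant that we identify. If the component does dominate in some direction, reversal can be avoided, but at a slower polynomial rate, and we find the exact exponent for every polynomially small budget. For two components with largest variance ratio $\kappa>1$, the best rate without reversal is $N^{-(\kappa-1)/(2\kappa-1)+o(1)}$. We also show that the limiting negative influence of LRVB is the least that is compatible with asymptotic efficiency.

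## 1 Introduction

A practitioner who reports the center of a cluster usually thinks of it as an average of the data. Averages, medians and trimmed means share a basic property: none of them decreases when an observation increases. Monotonicity of this kind is one of the classical axioms for a measure of location [1].

Fitted mixtures do not have this property. *Linear response variational Bayes* (LRVB) gives closed-form derivatives of mean field variational Bayes (MFVB) estimates [2, 3]. Giordano and Broderick used it to compute the *influence score* of every observation on a component mean of a Gaussian mixture. In their experiments, observations between two clusters have negative scores, which they trace to changes in the cluster assignments [2, Section 6.5]. This leaves open whether reversal belongs to the variational approximation, to likelihood methods, or to the estimation problem itself.

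We show that it belongs to the problem, and we measure its value. We allow any locally Lipschitz estimator whose negative scores have expected total size at most $\rho$, and we study the smallest possible error near a given mixture. The setting, including our standing assumption on that mixture, is in Section 2. For fixed $\rho$, Section 3 gives the exact asymptotic risk above a threshold and, for generic covariances, proves inconsistency below it. For components that dominate the tails in some direction, Section 4 gives the exact error exponent when $\rho=N^{-b}$ or $\rho=0$. The exponent depends only on the covariances, so separating the clusters does not improve it. When the covariances are known to be the identity, the best rate without reversal is slower than every power of $N$.

The closest earlier work controls the size of influence. Hampel [4] defined local-shift sensitivity and studied the least variance attainable with a bounded influence function. García Trillos, Jaffe and Sen [5], building on [6], bound the expected sum of squared influence scores of unbiased estimators. Jaffe et al. [7] describe the optimal trade-off between that quantity and variance. We share with [5, 6, 7] the device of writing a change of parameter as a motion of the data. Their criteria do not see the sign of a score, which is the source of the threshold and the slow rates found here.

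Our lower bounds start from Hájek's projection [8]. For vanishing budgets, our estimators use the region where one component dominates the others. Jochmans, Henry and Salanié [9] use that idea in a nonparametric two-component model, and for Pareto tails they obtain an attainable exponent of the same form as our two-component exponent. Our model is regular and parametric. We prove that the sign constraint forces every accurate estimator to rely on the tails.

## 2 Influence scores in Gaussian mixtures

### 2.1 Model

We observe independent points $x_1,\dots,x_N\in\mathbb R^P$ with density
$$
f=\sum_{k=1}^K f_k,\qquad f_k(x)=\pi_k\,\mathcal N(x\mid\mu_k,\Lambda_k^{-1}),
$$
where $K\ge2$ and $P\ge2$ are fixed. Let $r_k=f_k/f$ be the responsibilities. Split each point as $x=(u,y)$, with $u$ the first, or *horizontal*, coordinate, and write $\mu_k=(\alpha_k,m_k)$. As in [2], the quantity of interest is $\alpha_1$, and we perturb the horizontal coordinates $u_n$. A prime always denotes $\partial/\partial u$, and $t_\pm=\max(\pm t,0)$.

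Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Each component factors as
$$
f_k(u,y)=p_k(y)\,\frac{\phi(z_k)}{\sigma_k},\qquad
p_k(y)=\pi_k\,\mathcal N(y\mid m_k,\Gamma_k),\qquad
z_k=\frac{u-\alpha_k-\beta_k^T(y-m_k)}{\sigma_k}.
$$
We use the coordinates $\theta=(\zeta,\omega)$. Here $\zeta$ collects the free weights and the pairs $(m_k,\Gamma_k)$, and $\omega$ collects the triples $(\alpha_k,\beta_k,\sigma_k)$. Write $s_\theta=\nabla_\theta\log f$ and $e=\nabla_\theta\alpha_1$. Fix a parameter $\theta_0$, which we abbreviate by the subscript $0$. The following holds throughout.

**Assumption A.** At $\theta_0$ the weights are positive, the covariances are nonsingular, and the pairs $(m_k,\Gamma_k)$ are distinct.

Let $\Theta_\tau$ be the closed cube of half-width $\tau$ about $\theta_0$. We always take $\tau>0$ small, so that the labels are unambiguous. An *estimator* is a locally Lipschitz function $T$ of the data. Its influence scores are $\partial T/\partial u_n$, and its *reversal* is
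$$
\mathrm{Rev}_\theta(T)=\mathbb E_\theta\sum_{n=1}^N\Big(\frac{\partial T}{\partial u_n}\Big)_- .
$$
For scale, the scores of a translation equivariant estimator sum to one. The local minimax error with budget $\rho\ge0$ is
$$
R_N(\rho,\tau)=\inf\Big\{\sup_{\theta\in\Theta_\tau}\big(\mathbb E_\theta(T-\alpha_1)^2\big)^{1/2}\ :\ \sup_{\theta\in\Theta_\tau}\mathrm{Rev}_\theta(T)\le\rho\Big\}.
$$
We write $\operatorname{LIM}A_{N,\tau}=A$ when $\lim_{\tau\to0}\limsup_{N\to\infty}|A_{N,\tau}-A|=0$.

The budget $\rho=0$ says that $T$ is nondecreasing in every $u_n$. In this case nothing changes if we allow all measurable estimators with that property. Such an estimator can be clipped to the range of $\alpha_1$ and convolved with a narrow Gaussian. The result is smooth and monotone. By Jensen's inequality and continuity in total variation, its maximal error exceeds the original by an arbitrarily small amount.

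### 2.2 Reversal in linear response

Let $\mathcal I$ be the Fisher information at $\theta_0$, which is invertible by Lemma A.1. Put
$$
\psi_{\rm eff}=e^T\mathcal I^{-1}s_0,\qquad V_{\rm eff}=e^T\mathcal I^{-1}e,\qquad \rho_{\rm LR}=\mathbb E_0(\psi_{\rm eff}')_- .
$$
Consider MFVB with the flat priors and the factorization of [2], and let $\hat\alpha_1$ be the variational mean of $\alpha_1$. The LRVB influence scores are the derivatives $\partial\hat\alpha_1/\partial u_n$.

**Proposition 2.1.** *Almost surely under $\theta_0$, for all large $N$ there is exactly one MFVB fixed point near $\theta_0$, and its influence scores satisfy*
$$
\sum_{n=1}^N\Big|\frac{\partial\hat\alpha_1}{\partial u_n}-\frac{\psi_{\rm eff}'(x_n)}N\Big|\to0,
\qquad
\sum_{n=1}^N\Big(\frac{\partial\hat\alpha_1}{\partial u_n}\Big)_-\to\rho_{\rm LR}>0 .
$$

The convergence is a differentiated form of the known agreement between MFVB and maximum likelihood [10], and is proved in Appendix A.2. Positivity has a short explanation. Since $\partial f/\partial\alpha_k=-f_k'$, integration by parts gives
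$$
\mathbb E_\theta[r_k\psi']=\mathbb E_\theta\Big[\psi\,\frac{\partial\log f}{\partial\alpha_k}\Big]. \tag{1}
$$
For $\psi=\psi_{\rm eff}$ and $\theta=\theta_0$, the right side is $1$ if $k=1$ and $0$ otherwise. Thus $\psi_{\rm eff}'$ is not identically zero, but it averages to zero against the positive function $r_2$. It must take both signs.

This argument does not settle the question for other estimators. A slightly biased estimator could put its influence where $r_2,\dots,r_K$ are very small. We next determine how well that can work.

## 3 Fixed reversal budgets

All quantities defined in this section and the next are evaluated at $\theta_0$. Let
$$
Q_k(\xi)=\tfrac12\,\xi^T\Lambda_k\xi,\qquad
\kappa_k=\max_{\xi\ne0}\ \min_{j\ne k}\frac{Q_j(\xi)}{Q_k(\xi)} .
$$
Call component $k$ *exposed* if $\kappa_k>1$ and *hidden* if $\kappa_k<1$. An exposed component dominates the mixture far out in some direction, while a hidden component is negligible far out in every direction. Since $\kappa_k$ is inversely proportional to the scale of $\Lambda_k$, almost every choice of covariances has $\kappa_k\ne1$ for all $k$.

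The threshold is the value of a linear program in $K(P+1)$ variables:
$$
\rho_*=\max\Big\{-\ell_1(\mu_1)\ :\ \ell_1,\dots,\ell_K\text{ affine},\quad 0\le\sum_k r_k\ell_k\le1\ \text{ on }\mathbb R^P\Big\}. \tag{2}
$$
It is the greatest speed at which $\alpha_1$ can move to the left while all the probability mass moves to the right at speed at most one.

Above the threshold, the risk is described by a problem of Hampel's type. Let
$$
\mathcal G=\{\psi\in C_c^\infty(\mathbb R^P):\mathbb E_0[\psi s_0]=e\},\qquad
V(\rho)=\inf\{\mathrm{Var}_0\,\psi:\ \psi\in\mathcal G,\ \mathbb E_0\psi'_-\le\rho\}.
$$

**Theorem 3.1.** *Under Assumption A, the following hold.*

*(a) If $\rho>\rho_*$, then $\operatorname{LIM}N R_N(\rho,\tau)^2=V(\rho)<\infty$.*

*(b) We have $\rho_*\le\rho_{\rm LR}$, and $V(\rho)=V_{\rm eff}$ for $\rho>\rho_{\rm LR}$. If $\rho<\rho_{\rm LR}$, then $\inf_\tau\liminf_N NR_N(\rho,\tau)^2>V_{\rm eff}$.*

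*(c) Suppose that $\kappa_k\ne1$ for all $k$. If component 1 is exposed, then $\rho_*=0$. If it is hidden, then*
$$
\rho_*\ge\frac1{\max_x r_1(x)}-1>0,
$$
*and $\inf_NR_N(\rho,\tau)>0$ for every $\rho<\rho_*$ and every $\tau$.*

By part (b), no change of prior, variational family or algorithm can bring the reversal below $\rho_{\rm LR}$ by a fixed amount, uniformly near $\theta_0$, without losing efficiency. For a hidden component, parts (a) and (c) show that the error jumps from order one to order $N^{-1/2}$ as the budget crosses $\rho_*$. Appendix B contains the proof.

## 4 Vanishing reversal budgets

For an exposed component, we can let the budget tend to zero. Define
$$
Q=\min_kQ_k,\qquad G=\min_{k\ne1}Q_k-Q_1 .
$$
At the point $\xi\sqrt{\log N}$, the density is roughly $N^{-Q(\xi)}$, and the odds against component 1 are roughly $N^{-G(\xi)}$.

A *path from $\xi$* is a horizontal segment from $\xi$ to an end $\xi^\dagger$, or a horizontal half-line starting at $\xi$. For a half-line we set $Q(\xi^\dagger)=\infty$. For $a>0$ and $b\in(0,\infty]$, let
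$$
J(a,b)=\inf\Big\{2Q(\xi)-\min_{\text{path}}Q\ :\ G(\xi)\ge a,\quad Q(\xi^\dagger)\ge Q(\xi)+b\Big\}, \tag{3}
$$
where the infimum is over points $\xi$ and paths from $\xi$.

To interpret Eq. (3), consider a statistic that counts the observations in a tube around the dilated path. Scale it to respond to $\alpha_1$ at unit rate near the start of the path. The other components then contribute a bias of order $N^{-G(\xi)}$. The far end contributes a reversal of order $N^{Q(\xi)-Q(\xi^\dagger)}$. The variance is of order $N^{2Q(\xi)-\min Q-1}$. The next theorem shows that this calculation gives the best exponent among all estimators.

**Theorem 4.1.** *Suppose that Assumption A holds and component 1 is exposed. For $b\in(0,\infty]$, let $\gamma(b)\in(0,\frac12)$ be the unique solution of*
$$
2\gamma+J\big(\min(\gamma,b),\,b\big)=1 . \tag{4}
$$
*Then, with $N^{-\infty}=0$,*
$$
\operatorname{LIM}\ \frac{\log R_N(N^{-b},\tau)}{\log N}=-\gamma(b).
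$$

Equal covariances lie on the boundary between the hidden and exposed cases. If they are known, the positions of the means determine the answer.

**Theorem 4.2.** *Consider the submodel in which every $\Lambda_k=I$ is known, the weights and means are unknown, and Assumption A holds. Let $\Delta$ be the distance from $\mu_1$ to the convex hull of $\mu_2,\dots,\mu_K$. If $\Delta>0$, then*
$$
\operatorname{LIM}\ \frac{\log R_N(0,\tau)}{\sqrt{2\log N}}=-\Delta .
$$
*If $\mu_1$ lies in the interior of that hull, then $\inf_NR_N(0,\tau)>0$ for every $\tau$.*

Both theorems are proved in Appendix C.

## 5 Examples

### 5.1 Two components

Let $K=2$, so that $\kappa=\kappa_1$ is the largest eigenvalue of $\Lambda_1^{-1}\Lambda_2$. Suppose first that $\kappa>1$. Every candidate in Eq. (3) has value at least $Q_1(\xi)\ge a/(\kappa-1)$. To attain this bound, choose $\xi$ with $\Lambda_2\xi=\kappa\Lambda_1\xi$ and $G(\xi)=a$. The gradients of $Q_1$ and $Q_2$ at $\xi$ point the same way, so both functions are nondecreasing along one of the two half-lines from $\xi$. Hence $J(a,b)=a/(\kappa-1)$, and
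$$
\gamma(b)=\max\Big\{\frac12-\frac b{2(\kappa-1)},\ \frac{\kappa-1}{2\kappa-1}\Big\}. \tag{5}
$$
For example, when $\kappa=2$ the best monotone estimator has exponent $1/3$, however far apart the clusters are.

Now suppose that $\kappa<1$. Component 2 is then exposed, so $\ell_2$ in Eq. (2) is a constant in $[0,1]$ (Appendix B.3). Evaluating the constraint at $\mu_1$ and using Theorem 3.1(c) gives
$$
\min_x\frac{f_2(x)}{f_1(x)}\le\rho_*\le\frac{f_2(\mu_1)}{f_1(\mu_1)} .
$$
For concentric components the two bounds agree, and $\rho_*=(\pi_2/\pi_1)(\det\Lambda_2/\det\Lambda_1)^{1/2}$. In the plane, with equal weights and one covariance twice the other, the threshold for the narrower component is exactly $1/2$.

### 5.2 Three components

For $K\ge3$, Eq. (5) with $\kappa=\kappa_1$ is only an upper bound on $\gamma(b)$. Take $P=2$ and
$$
Q_1=u^2+y^2,\qquad Q_{2},Q_3=\tfrac12(u\mp2y)^2+\tfrac12y^2 .
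$$
Then $G=\frac32y^2-\frac12u^2-2|uy|$ and $\kappa_1=5/2$. If $G>0$, then $|u|<2|y|$, so each horizontal half-line crosses the ridge of another component and has $\min Q=y^2/2$. The objective in Eq. (3) is $2u^2+\frac32y^2$, which gives $J(a,\infty)=a$. Thus $\gamma(\infty)=1/3$, whereas Eq. (5) would give $3/8$.

## 6 Conclusion

Under Assumption A, the reversed influence scores revealed by LRVB are necessary for efficient estimation of a mixture mean, in the amount that LRVB displays. For generic covariances, removing them costs a power of $N$ if the component is exposed, and it costs uniform consistency if the component is hidden. Our results are local: the estimators in the upper bounds are tuned to a neighborhood of $\theta_0$, and we do not propose them as practical procedures. We have not treated mixtures that violate Assumption A, univariate mixtures, or the critical budget $\rho=\rho_*>0$.

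# Supplementary Material

The letters $c,C$ denote positive constants that do not depend on $N$ or on small $\tau$. We write $\mathbb P_N$ for the sample average. A *cutoff* $c_R$ is a smooth function with values in $[0,1]$ and gradient at most $2$, equal to one on the ball of radius $R$ and zero outside the ball of radius $R+1$. The *error* of an estimator means its root mean squared error.

## A Derivations

### A.1 Pilot estimators

**Lemma A.1.** *The coordinates of $s_0$ are linearly independent, and so are those of the score for $\zeta$ in the marginal model for $y$. There is a vector $\chi$ of $C_c^\infty$ functions with $\mathbb E_0[s_0\chi^T]=I$. There are also Lipschitz estimators $\tilde\theta\in\Theta_\tau$ and $\tilde\zeta$, the second depending only on $y_1,\dots,y_N$, such that for all $\theta\in\Theta_\tau$,*
$$
\mathbb E_\theta|\tilde\theta-\theta|^2+\mathbb E_\theta|\tilde\zeta-\zeta|^2\le C/N,\qquad |\partial\tilde\theta/\partial u_n|\le C/N .
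$$

*Proof.* A directional derivative of either mixture density is a sum of polynomials times distinct Gaussian densities. Along a generic ray from the origin, the nonzero polynomials stay nonzero, and any two of the Gaussian exponents differ by a nonconstant polynomial. The most slowly decaying nonzero term therefore cannot be cancelled. So the derivative vanishes only if every polynomial does, which forces the direction to be zero.

It follows that $\psi\mapsto\mathbb E_0[\psi s_0]$ maps $C_c^\infty$ onto the whole coordinate space, and this gives $\chi$. The map $\theta\mapsto\mathbb E_\theta\chi$ has Jacobian $I$ at $\theta_0$, so its restriction to $\Theta_\tau$ has a $2$-Lipschitz inverse. Extend this inverse to a Lipschitz map on the whole space, compose it with the projection onto $\Theta_\tau$, and apply the result to $\mathbb P_N\chi$. This defines $\tilde\theta$. The same construction in the marginal model defines $\tilde\zeta$. ∎

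### A.2 Linear response

*Proof of Proposition 2.1.* Given variational assignment probabilities, let $N_k$, $\hat\mu_k$ and $S_k$ be the weighted count, mean and covariance of component $k$. With flat priors, the optimal factors are as follows.

- $q(\pi)$ is Dirichlet with parameters $N_k+1$.
- $q(\mu_k)$ is normal with mean $\hat\mu_k$ and covariance $(N_k\mathbb E_q\Lambda_k)^{-1}$.
- $q(\Lambda_k)$ is Wishart with $N_k+P+1$ degrees of freedom and inverse scale $N_kS_k+(\mathbb E_q\Lambda_k)^{-1}$.

Solving the last relation gives $\mathbb E_q\Lambda_k=(1+P/N_k)S_k^{-1}$. Index these factors by the mixture parameter $\theta$ with weights $N_k/N$, means $\hat\mu_k$ and covariances $S_k$. The updated assignment probabilities are then
$$
r_{N,k}(x;\theta)\ \propto\ f_k(x;\theta)\exp\Big\{g(N_k)-\frac P{2N_k}(x-\hat\mu_k)^TS_k^{-1}(x-\hat\mu_k)\Big\}.
$$
By the asymptotic expansions of the digamma and trigamma functions, $g(t)=O(1/t)$ and $dg/dt=O(1/t^2)$.

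The weighted moment equations are the weighted Gaussian likelihood equations. So the fixed points are exactly the zeros of $\mathbb P_Ns_{N,\theta}$, where
$$
s_{N,\theta}=\sum_kr_{N,k}\nabla_\theta\log f_k .
$$
The softmax map has bounded derivatives. Hence $s_{N,\theta}-s_\theta$ and its first derivatives in $\theta$ and $u$ are bounded by $C(1+|x|)^C/N$ on $\Theta_\tau$. The uniform law of large numbers gives $\mathbb P_Ns_{N,\theta}\to\mathbb E_0s_\theta$ in $C^1(\Theta_\tau)$ almost surely.

The limit vanishes at $\theta_0$ and has derivative $-\mathcal I$ there. For small $\tau$ and large $N$, there is therefore a unique zero $\hat\theta\in\Theta_\tau$, and $\hat\theta\to\theta_0$. By the implicit function theorem,
$$
\frac{\partial\hat\theta}{\partial u_n}=-\frac1N\big(\mathbb P_N\nabla_\theta s_{N,\hat\theta}\big)^{-1}s'_{N,\hat\theta}(x_n)
=\frac1N\Big\{\mathcal I^{-1}s_0'(x_n)+o(1)(1+|x_n|)^C\Big\},
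$$
uniformly in $n$. Summing over $n$ and applying the law of large numbers gives both limits. Positivity of $\rho_{\rm LR}$ was shown after Eq. (1). ∎

### A.3 Reduction to one observation

**Lemma A.2.** *Suppose that an estimator has error at most $\epsilon>0$ and reversal at most $\rho$ on $\Theta_\tau$, and let $0<\tau_1\le\tau$. Then there are a parameter $\theta$ with $|\theta-\theta_0|<\tau_1$ and a bounded continuous function $\psi$, with weak derivative $\psi'\in L^1(f_\theta)$, such that*
$$
\mathbb E_\theta\psi^2\le N\epsilon^2,\qquad \mathbb E_\theta\psi'_-\le\rho,\qquad \big|\mathbb E_\theta[\psi s_\theta]-e\big|\le6\epsilon/\tau_1 .
$$

*Proof.* Clip the estimator $T$ to the range of $\alpha_1$ on $\Theta_\tau$. This increases neither its error nor its reversal. The bias $B(\theta)=\mathbb E_\theta T-\alpha_1$ is smooth, and $|B|\le\epsilon$. The function $B(\theta)-3\epsilon|\theta-\theta_0|^2/\tau_1^2$ is at least $-\epsilon$ at $\theta_0$ and at most $-2\epsilon$ on the sphere of radius $\tau_1$. It therefore has an interior maximum $\theta$ in the ball, and there $|\nabla B|\le6\epsilon/\tau_1$.

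At this parameter, set
$$
h_n(x)=\mathbb E_\theta[T\mid x_n=x]-\mathbb E_\theta T,\qquad \psi=\sum_nh_n .
$$
The variables $h_n(x_n)$ are projections of $T$ onto mutually orthogonal spaces of centered variables. Hence
$$
\mathbb E_\theta\psi^2\le N\sum_n\mathbb E_\theta h_n^2\le N\,\mathrm{Var}_\theta T\le N\epsilon^2 .
$$
Also, $\mathbb E_\theta[\psi s_\theta]=\nabla_\theta\mathbb E_\theta T=e+\nabla B$.

Let $D_n=\partial T/\partial u_n$. For cutoffs on $\mathbb R^{NP}$, integration by parts and the boundedness of $T$ show that $\mathbb E_\theta[c_RD_n]$ is bounded in $R$. Since $(D_n)_-$ is integrable, Fatou's lemma shows that $D_n$ is integrable. Fubini's theorem now gives $\psi'(x)=\sum_n\mathbb E_\theta[D_n\mid x_n=x]$, and Jensen's inequality gives $\mathbb E_\theta\psi'_-\le\rho$. ∎

For such a $\psi$, inserting cutoffs shows that
$$
\int\psi'\,vf=-\int\psi\,(vf)' \tag{6}
$$
whenever $v$ is smooth and bounded and $(vf)'$ is integrable. In particular, Eq. (1) holds.

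### A.4 Parameter changes as motions

Let $F_k=p_k\Phi(z_k)$, so that $F_k'=f_k$. Let a dot denote the derivative in a direction $\dot\theta$ with $\dot\zeta=0$. Direct differentiation gives
$$
\dot F_k=\ell_kf_k,\qquad \ell_k=-\big(\dot\alpha_k+\dot\beta_k^T(y-m_k)+\dot\sigma_kz_k\big). \tag{7}
$$
At each $\theta$, this is a linear bijection between such directions and $K$-tuples of affine functions. Moreover,
$$
\dot f=(vf)',\qquad v=\sum_kr_k\ell_k,\qquad e^T\dot\theta=-\ell_1(\mu_1). \tag{8}
$$

## B Fixed budget details

### B.1 Duality

**Lemma B.1.** *The maximum in Eq. (2) is attained, and $\rho_*=\inf_{\psi\in\mathcal G}\mathbb E_0\psi'_-$.*

*Proof.* Let $(\ell_k)$ be feasible and $\psi\in\mathcal G$. By Eq. (8),
$$
-\ell_1(\mu_1)=\int\psi\dot f=-\mathbb E_0[v\psi']\le\mathbb E_0\psi'_- .
$$

For the converse, define
$$
W(d)=\inf\{\mathbb E_0\psi'_-:\ \psi\in C_c^\infty,\ \mathbb E_0[\psi s_0]=d\}.
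$$
This function is sublinear, and it is finite by Lemma A.1. A subgradient $\dot\theta$ at $e$ satisfies $\dot\theta^Te=W(e)$ and $\dot\theta^Td\le W(d)$ for all $d$. Thus
$$
\int\psi\dot f\le\mathbb E_0\psi'_-\qquad\text{for all }\psi\in C_c^\infty . \tag{9}
$$

Apply Eq. (9) to $\pm g(y)c_1(u/R)$, with $g\in C_c^\infty$, and let $R\to\infty$. The right side tends to zero. So the derivative of the marginal density of $y$ vanishes, and $\dot\zeta=0$ by Lemma A.1. Eq. (8) now applies.

Next apply Eq. (9) to $c_1(u/R)\int_{-\infty}^ug(t,y)\,dt$, with $g\in C_c^\infty(\mathbb R^P)$. The horizontal derivative of this function tends uniformly to $g$, so
$$
-\mathbb E_0[vg]\le\mathbb E_0g_- .
$$
Taking $g\ge0$ gives $v\ge0$, and taking $g\le0$ gives $v\le1$. Hence $(\ell_k)$ is feasible, and its value is $W(e)$. ∎

The function $V$ is convex and nonincreasing. By Lemma B.1 it is finite, and hence continuous, on $(\rho_*,\infty)$.

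### B.2 The asymptotic risk

*Proof of Theorem 3.1(a).* Take $\psi\in\mathcal G$ with $\mathbb E_0\psi'_-<\rho$. The function $B(\theta)=\alpha_1-\mathbb E_\theta\psi$ has zero gradient at $\theta_0$, so it is $C\tau$-Lipschitz on $\Theta_\tau$. Let
$$
T=\mathbb P_N\psi+B(\tilde\theta),\qquad\text{so that}\qquad T-\alpha_1=(\mathbb P_N-\mathbb E_\theta)\psi+B(\tilde\theta)-B(\theta).
$$
By Lemma A.1, its error is at most $N^{-1/2}(\sqrt{\mathrm{Var}_\theta\psi}+C\tau)$. Its reversal is at most $\mathbb E_\theta\psi'_-+C\tau$, which is below $\rho$ for small $\tau$. Optimizing over $\psi$ and using the continuity of $V$ gives the upper bound.

For the lower bound, we show that for all $\rho\ge0$, $\delta>0$ and $\tau$,
$$
\liminf_NNR_N(\rho,\tau)^2\ge V(\rho+\delta). \tag{10}
$$
Let $A$ be a finite number exceeding the left side. Apply Lemma A.2 along a subsequence, with $\epsilon^2=A/N$ and $\tau_1=N^{-1/4}$. We obtain $\theta_N\to\theta_0$ and functions $\psi_N$ with
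$$
\mathbb E_{\theta_N}\psi_N^2\le A,\qquad \mathbb E_{\theta_N}(\psi_N')_-\le\rho,\qquad \mathbb E_{\theta_N}[\psi_Ns_{\theta_N}]\to e .
$$

Multiply $\psi_N$ by $c_R$. The first bound is preserved. By Cauchy–Schwarz, the other two relations acquire errors that tend to zero as $R\to\infty$, uniformly in $N$. For fixed $R$, we have $f_{\theta_N}/f_{\theta_0}\to1$ and $s_{\theta_N}\to s_0$ uniformly on the support of $c_R$. So for large $N$ we may replace $\theta_N$ by $\theta_0$, again with arbitrarily small errors.

Fix such an $N$ and mollify. This approximates the function uniformly and its horizontal derivative in $L^1$. Call the result $\psi$, and add the small correction $\chi^T(e-\mathbb E_0[\psi s_0])$. We obtain elements of $\mathcal G$ with $\mathbb E_0\psi'_-\le\rho+\delta$ and with variance exceeding $A$ by an arbitrarily small amount. This proves Eq. (10). Letting $\delta\to0$ completes the proof. ∎

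*Proof of Theorem 3.1(b).* Every $\psi\in\mathcal G$ satisfies
$$
\mathrm{Var}_0\,\psi=V_{\rm eff}+\mathrm{Var}_0(\psi-\psi_{\rm eff}).
$$
Cutting off and correcting $\psi_{\rm eff}$ as above shows that $V(\rho)=V_{\rm eff}$ for $\rho>\rho_{\rm LR}$. In particular, $\rho_*\le\rho_{\rm LR}$.

Conversely, suppose that $V(\rho)=V_{\rm eff}$. A minimizing sequence $\psi_i$, once centered, converges to $\psi_{\rm eff}$ in $L^2(f)$. For $v\in C_c^\infty$ with $0\le v\le1$,
$$
-\mathbb E_0[v\psi_{\rm eff}']=\lim_i\int\psi_i(vf)'=-\lim_i\mathbb E_0[v\psi_i']\le\rho .
$$
The supremum over $v$ gives $\rho_{\rm LR}\le\rho$. So $V(\rho+\delta)>V_{\rm eff}$ whenever $\rho+\delta<\rho_{\rm LR}$, and Eq. (10) finishes the proof. ∎

### B.3 The threshold

*Proof of Theorem 3.1(c).* Let $(\ell_k)$ be feasible in Eq. (2). If component $k$ is exposed, there is an open cone of rays along which $1-r_k$ decays at a Gaussian rate. Along these rays $v-\ell_k\to0$. Since $0\le v\le1$, the affine function $\ell_k$ must be a constant in $[0,1]$. The zero tuple is feasible, so $\rho_*=0$ if component 1 is exposed.

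If component $k$ is hidden, then $\min_{j\ne k}Q_j\le\kappa_kQ_k$ with $\kappa_k<1$. Therefore
$$
r_k(x;\theta)\le C\exp(-c|x|^2) \tag{11}
$$
uniformly for $\theta$ near $\theta_0$. If component 1 is hidden, it follows that $\bar r=\max_x r_1$ is attained and is less than one. The choice $\ell_1=1-1/\bar r$ and $\ell_k=1$ for $k\ne1$ gives $v=1-r_1/\bar r\in[0,1]$. Hence $\rho_*\ge1/\bar r-1$.

Now let $\rho<\rho_*$, and take an optimal tuple $(\ell_k)$. For each $\delta>0$ and all $\theta$ close enough to $\theta_0$, we claim that
$$
-\delta\le\sum_kr_k(x;\theta)\ell_k(x)\le1+\delta\qquad\text{for all }x .
$$
Outside a large ball, the exposed components contribute a number in $[0,1]$, and Eq. (11) makes the hidden contribution small. Inside the ball, the claim follows by continuity.

Replace $\ell_k$ by $(\ell_k+\delta)/(1+2\delta)$. For suitably small $\delta$ and $\tau_1$, every $\theta$ within $\tau_1$ of $\theta_0$ then satisfies
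$$
0\le v_\theta:=\sum_kr_k(\cdot\,;\theta)\ell_k\le1,\qquad -\ell_1(\mu_1(\theta))\ge\frac{\rho+\rho_*}2 .
$$
The corresponding directions $\dot\theta$ in Eq. (7) are bounded.

Given any estimator with reversal at most $\rho$ and error at most $\epsilon$, take $\theta$ and $\psi$ from Lemma A.2. By Eqs. (6) and (8),
$$
\rho\ge-\mathbb E_\theta[v_\theta\psi']=\dot\theta^T\mathbb E_\theta[\psi s_\theta]\ge\frac{\rho+\rho_*}2-\frac{C\epsilon}{\tau_1}.
$$
This bounds $\epsilon$ below by a positive number that does not depend on $N$. ∎

## C Vanishing budget details

Write $L=\log N$. For each $M$, the form of the Gaussian density gives
$$
\Big|\frac{\log f_k(\sqrt L\,\xi;\theta)}L+Q_k(\xi)\Big|\le C_M\big(|\theta-\theta_0|+L^{-1/2}\big),\qquad|\xi|\le M . \tag{12}
$$
When the covariances are known, the term $|\theta-\theta_0|$ can be omitted. The probability outside the ball of radius $M\sqrt L$ is smaller than any prescribed power of $N^{-1}$ once $M$ is large.

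### C.1 The exponent

Suppose that component 1 is exposed. Then $G$ is positive somewhere, and half-lines satisfy the second constraint in Eq. (3), so $J$ is finite. Since $G\le(\kappa_1-1)Q_1$, we also have $J(a,b)\ge a/(\kappa_1-1)>0$.

The function $J$ is nondecreasing in each argument, and dilating paths shows that $J(ta,tb)=tJ(a,b)$. So for $t\ge1$, both $J(ta,b)$ and $J(a,tb)$ lie between $J(a,b)$ and $tJ(a,b)$. Thus $J$ is continuous in $a$ and in finite $b$. Finally, $J(a,b)\le aJ(1,\infty)$.

It follows that the left side of Eq. (4) is continuous and strictly increasing in $\gamma$. It tends to zero as $\gamma\to0$ and exceeds one at $\gamma=1/2$. So $\gamma(b)$ is well defined.

### C.2 The lower bound

The next lemma locates a point on which an accurate estimator must rely.

**Lemma C.1.** *Let $b\in(0,\infty]$ and $\gamma\ge0$. Suppose that for infinitely many $N$ there is an estimator with reversal at most $\rho_N=N^{-b}$ and error at most $\epsilon_N$ on $\Theta_\tau$, where $0<\epsilon_N\le N^{-\gamma}$ and $L\epsilon_N\to0$. Put $\eta_N=\rho_N+6KL\epsilon_N$. Along a subsequence there are parameters $\theta_N\to\theta_0$ and points $X_N$, with $X_N/\sqrt L\to\xi$, such that:*

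*(i) $1-r_1(X_N;\theta_N)\le4\eta_N$.*

*(ii) For each $b_0\in(0,b)$, and also for $b_0=\infty$ when $b=\infty$, some path from $\xi$ satisfies*
$$
Q(\xi^\dagger)\ge Q(\xi)+b_0,\qquad 2Q(\xi)-\min_{\rm path}Q\le1-2\gamma .
$$

*Proof.* Take $\theta_N$ and $\psi$ from Lemma A.2 with $\tau_1=1/L$. All densities and expectations below are at $\theta_N$. By Eq. (1), $\mathbb E[r_k\psi']$ is within $6L\epsilon_N$ of $1$ for $k=1$, and within $6L\epsilon_N$ of $0$ otherwise. Therefore
$$
\mathbb E\psi'_+\ge1-o(1),\qquad \mathbb E[(1-r_1)\psi'_+]\le\eta_N .
$$
By Markov's inequality, the measure $\psi'_+f\,dx$ gives mass at most $1/4$ to the set $\{1-r_1>4\eta_N\}$.

This measure also has little mass far from the origin. With $v=1-c_{M\sqrt L-1}$, Eq. (6) and Cauchy–Schwarz give
$$
\mathbb E[v\psi'_+]\le\rho_N+\sqrt N\Big(\int\frac{((vf)')^2}{f}\Big)^{1/2}=o(1)
$$
for large fixed $M$. Hence the set
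$$
S=\{1-r_1\le4\eta_N\}\cap\{|x|\le M\sqrt L\}
$$
eventually has mass at least $1/2$.

Only $O(L^{P/2})$ unit lattice cubes meet $S$. One of them, $\mathcal B$, therefore has mass at least $N^{-o(1)}$. Choose $X_N\in \mathcal B\cap S$ and pass to a subsequence along which $X_N/\sqrt L\to\xi$. This gives (i). By Eq. (12), it also gives
$$
\int_{\mathcal B}\psi'_+\,dx\ge N^{Q(\xi)-o(1)} . \tag{13}
$$

For (ii), follow the horizontal line through $\xi$ in each direction until $Q$ first reaches $Q(\xi)+b_0$. If $b_0=\infty$, take both half-lines instead. Let $\xi_-$ and $\xi_+$ minimize $Q$ on the left and right paths.

Choose a smooth function $w=w_1(u)w_2(y)$ as follows. Both factors take values in $[0,1]$. The factor $w_2$ equals one on the $y$-projection of $\mathcal B$. The factor $w_1$ equals one on the smallest interval containing the $u$-projection of $\mathcal B$ and the first coordinates of $\sqrt L\,\xi_\pm$. Both factors fall to zero within distance one of these sets, with bounded derivatives.

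The support of $w$ lies within $o(\sqrt L)$ of the segment $\sqrt L\,[\xi_-,\xi_+]$. If $b<\infty$, then $f\ge N^{-Q(\xi)-b_0-o(1)}$ on this support, so
$$
\int w\psi'_-\le N^{Q(\xi)+b_0-b+o(1)} .
$$
This is negligible compared with Eq. (13). If $b=\infty$, the integral is zero.

The derivative $w'$ is supported in two sets of bounded volume, within $o(\sqrt L)$ of $\sqrt L\,\xi_-$ and $\sqrt L\,\xi_+$. Consequently,
$$
N^{Q(\xi)-o(1)}\le\int w\psi'=-\int\psi w'
\le(\mathbb E\psi^2)^{1/2}\Big(\int\frac{(w')^2}f\Big)^{1/2}
\le N^{\frac12-\gamma+\frac12\max_\pm Q(\xi_\pm)+o(1)} .
$$
The path with the larger value of $Q(\xi_\pm)$ satisfies (ii). ∎

*Proof of the lower bound in Theorem 4.1.* Suppose that $R_N(N^{-b},\tau)<N^{-\gamma}$ infinitely often, for some $\gamma>0$. Put $a=\min(\gamma,b)$ and apply Lemma C.1 with $\epsilon_N=N^{-\gamma}$.

By (i), we have $f_k(X_N)/f_1(X_N)\le N^{-a+o(1)}$ for every $k\ne1$. Eq. (12) then gives $G(\xi)\ge a$. By (ii), $J(a,b_0)\le1-2\gamma$. Let $b_0\uparrow b$ if $b$ is finite, and take $b_0=\infty$ otherwise. We obtain $2\gamma+J(a,b)\le1$, which means that $\gamma\le\gamma(b)$. ∎

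### C.3 The upper bound

We first turn a few one-sided comparisons into an estimator.

**Lemma C.2.** *Let $\psi_i$ be at most $2P$ smooth bounded functions, and let $\nu,\eta,\rho\ge0$. Suppose that for all $\theta,\vartheta\in\Theta_\tau$:*

*(a) $\mathbb E_\theta\psi_i^2\le N\nu^2$ for each $i$;*

*(b) $\mathbb E_\theta(\psi_i')_-\le\rho/(4P)$ for each $i$;*

*(c) if $\zeta(\theta)=\zeta(\vartheta)$, then*
$$
\alpha_1(\theta)-\alpha_1(\vartheta)\le\max_i(\mathbb E_\theta\psi_i-\mathbb E_\vartheta\psi_i)_++\eta|\theta-\vartheta| .
$$

*Then $R_N(\rho,\tau)\le C\{\nu+\rho N^{-1/2}+(\eta-c\rho)_+\}$.*

*Proof.* By (a) and Cauchy–Schwarz, $|\nabla_\theta\mathbb E_\theta\psi_i|\le\lambda_0:=C\sqrt N\nu$. Apply (c) to $\theta$ and the point $(\zeta(\theta),\omega(\vartheta))$. This gives, for all $\theta,\vartheta\in\Theta_\tau$,
$$
\alpha_1(\theta)-\alpha_1(\vartheta)\le\max_i(\mathbb E_\theta\psi_i-\mathbb E_\vartheta\psi_i)_++\lambda_0|\zeta(\theta)-\zeta(\vartheta)|+\eta|\theta-\vartheta| . \tag{14}
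$$
Put $\lambda=c\rho$, with $c$ small enough that $\lambda\sum_n|\partial\tilde\theta/\partial u_n|\le\rho/2$. Define the locally Lipschitz estimator
$$
T=\min_{\vartheta\in\Theta_\tau}\Big\{\alpha_1(\vartheta)+\max_i(\mathbb P_N\psi_i-\mathbb E_\vartheta\psi_i)_++\lambda_0|\tilde\zeta-\zeta(\vartheta)|+\lambda|\tilde\theta-\vartheta|\Big\}.
$$
It is nondecreasing and $1$-Lipschitz in each $\mathbb P_N\psi_i$, and it is $\lambda$-Lipschitz in $\tilde\theta$. The pilot $\tilde\zeta$ does not depend on the $u_n$. So by (b),
$$
\mathrm{Rev}_\theta(T)\le\sum_i\mathbb E_\theta(\psi_i')_-+\rho/2\le\rho .
$$

For a true parameter $\theta$, let
$$
Z=\max_i|\mathbb P_N\psi_i-\mathbb E_\theta\psi_i|+\lambda_0|\tilde\zeta-\zeta(\theta)|+\lambda|\tilde\theta-\theta| .
$$
Taking $\vartheta=\theta$ gives $T\le\alpha_1(\theta)+Z$. Eq. (14) and the triangle inequality give
$$
T\ge\alpha_1(\theta)-Z-(\eta-\lambda)_+\operatorname{diam}\Theta_\tau .
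$$
Finally, $(\mathbb E_\theta Z^2)^{1/2}\le C(\nu+\rho N^{-1/2})$ by (a) and Lemma A.1. ∎

We now describe the functions $\psi_i$. Fix a smooth probability density $h$ supported in the unit ball of $\mathbb R^P$, and put $H(u,y)=\int_{-\infty}^uh(t,y)\,dt$. To a path from $\xi$ and an amplitude $A>0$, associate
$$
\psi(x)=A\big\{H(x-\sqrt L\,\xi)-H(x-\sqrt L\,\xi^\dagger)\big\}. \tag{15}
$$
For a half-line, the second term is its limit as $\xi^\dagger$ tends to infinity along the path. The function $\psi$ is bounded by $CA$ and supported within distance one of the dilated path. Its derivative is
$$
\psi'(x)=A\,h(x-\sqrt L\,\xi)-A\,h(x-\sqrt L\,\xi^\dagger),
$$
where the negative bump is absent for a half-line.

To check condition (c), suppose that $\zeta(\theta)=\zeta(\vartheta)$. We may assume that $\alpha_1(\theta)>\alpha_1(\vartheta)$, since otherwise (c) is immediate. Each difference $F_k^\vartheta-F_k^\theta$ vanishes at both ends of every horizontal line, so
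$$
\mathbb E_\theta\psi-\mathbb E_\vartheta\psi=\sum_k\int\psi'\,(F_k^\vartheta-F_k^\theta). \tag{16}
$$
Let $\overline f_k(x)$ and $\underline f_k(x)$ be the supremum and infimum of $f_k(x)$ over $\Theta_\tau$. Integrating Eq. (7) from $\theta$ to $\vartheta$ gives
$$
|F_k^\vartheta-F_k^\theta|\le C(1+|x|)\,\overline f_k\,|\theta-\vartheta| . \tag{17}
$$

The function $d=z_1^\vartheta-z_1^\theta$ is affine, and
$$
d(\mu_1(\theta))=\frac{\alpha_1(\theta)-\alpha_1(\vartheta)}{\sigma_1(\vartheta)}>0 .
$$
The minimum of $\phi$ on an interval occurs at an endpoint. Therefore
$$
F_1^\vartheta-F_1^\theta\ge c\,\big(\alpha_1(\theta)-\alpha_1(\vartheta)\big)\,\underline f_1
\qquad\text{wherever } d\ge d(\mu_1(\theta)). \tag{18}
$$
This set contains a half-space whose boundary passes through $\mu_1(\theta)$. We will use enough paths that every such half-space contains one of the positive bumps.

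*Proof of the upper bound in Theorem 4.1.* Fix $0<\gamma<\gamma(b)$ and put $a=\min(\gamma,b)$. Then $J(a,b)<1-2\gamma$. Choose a feasible path in Eq. (3) with value below $1-2\gamma$, and dilate it slightly so that its finite constraints become strict.

These inequalities persist under small translations and under reflection through the origin. Take $P$ translates whose starting points are linearly independent, together with their reflections. Write $\xi_i$ for the $2P$ starting points, $q_i=Q(\xi_i)=Q_1(\xi_i)$, and $\underline q_i$ for the minimum of $Q$ on path $i$. For some $\delta>0$,
$$
G(\xi_i)\ge a+4\delta,\qquad Q(\xi_i^\dagger)\ge q_i+b+4\delta,\qquad 2q_i-\underline q_i\le1-2\gamma-5\delta .
$$

Define $\psi_i$ by Eq. (15), with $A_i=N^{q_i+2\delta}$. Choose $M$ so that the starting points and the finite ends lie in the ball of radius $M-1$, and so that the probability outside radius $M\sqrt L$ is below every $N^{-\underline q_i}$. Then take $\tau$ small and $N$ large, so that the error in Eq. (12) is at most $\delta/2$. Absorbing constants and powers of $L$, we obtain
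$$
\mathbb E_\theta\psi_i^2\le A_i^2N^{-\underline q_i+\delta}\le N^{1-2\gamma},\qquad
\mathbb E_\theta(\psi_i')_-\le A_iN^{-Q(\xi_i^\dagger)+\delta}\le N^{-b-\delta}.
$$
Thus (a) and (b) hold with $\nu=N^{-\gamma}$ and $\rho=N^{-b}$.

For (c), note that $\max_i\mathbf n^T\xi_i\ge c$ for every unit vector $\mathbf n$. So for large $N$, uniformly in $\theta$ and $\vartheta$, the unit ball about some $\sqrt L\,\xi_i$ lies in the set where Eq. (18) holds. For this $i$, split Eq. (16) into three parts.

- On the positive bump, the term $k=1$ is at least $cA_iN^{-q_i-\delta}(\alpha_1(\theta)-\alpha_1(\vartheta))$. For large $N$ this is at least $\alpha_1(\theta)-\alpha_1(\vartheta)$.
- On the positive bump, the terms $k\ne1$ total at most $N^{-a-\delta}|\theta-\vartheta|$ in absolute value, by Eq. (17).
- On the negative bump, all terms total at most $N^{-b-\delta}|\theta-\vartheta|$ in absolute value, again by Eq. (17).

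So (c) holds with $\eta=2N^{-a-\delta}$. If $b\le\gamma$, then $(\eta-c\rho)_+=0$ for large $N$. If $b>\gamma$, then $\eta\le2N^{-\gamma}$. In both cases, Lemma C.2 gives $R_N(N^{-b},\tau)\le CN^{-\gamma}$ for small $\tau$ and large $N$. Letting $\gamma\uparrow\gamma(b)$ completes the proof. ∎

### C.4 Known spherical covariances

*Proof of Theorem 4.2.* In this submodel, $\zeta$ consists of the weights and the $m_k$, and $\omega$ consists of the $\alpha_k$. Lemmas A.1, A.2, C.1 and C.2, and Eqs. (16)–(18), hold with the same proofs. Here $Q(\xi)=|\xi|^2/2$.

Let $\Delta(\theta)$ be the distance in the theorem, computed at $\theta$. It is continuous in $\theta$. Comparing $\mu_1$ with the nearest point of the hull gives
$$
\max_{k\ne1}(\mu_k-\mu_1)^Tx\ge-\Delta(\theta)|x| .
$$
Consequently,
$$
1-r_1(x;\theta)\ge c\exp(-\Delta(\theta)|x|). \tag{19}
$$

Suppose first that $\mu_1$ is in the interior of the hull. Then $\Delta(\theta)=0$ within some distance $\tau_1\le\tau$ of $\theta_0$. For a monotone estimator with error at most $\epsilon$, Lemma A.2 gives $\psi'\ge0$. Eqs. (1) and (19) then give
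$$
c\,(1-6\epsilon/\tau_1)\le c\,\mathbb E_\theta[r_1\psi']\le\mathbb E_\theta[(1-r_1)\psi']\le6K\epsilon/\tau_1 .
$$
So $\epsilon$ is bounded below independently of $N$.

Now let $\Delta>0$. Suppose that $R_N(0,\tau)<\exp(-\Delta_1\sqrt{2L})$ infinitely often, for some $\Delta_1>0$. Apply Lemma C.1 with this error, $\gamma=0$ and $b=\infty$. Part (ii) implies $Q(\xi)\le1$, so $|X_N|\le(1+o(1))\sqrt{2L}$. Part (i) and Eq. (19) give
$$
c\exp\big(-(\Delta+o(1))\sqrt{2L}\big)\le24KL\exp\big(-\Delta_1\sqrt{2L}\big).
$$
Hence $\Delta_1\le\Delta$, which is the lower bound.

For the upper bound, choose a unit vector $\mathbf n$ with $\mathbf n^T(\mu_1-\mu_k)\ge\Delta$ at $\theta_0$ for every $k\ne1$. Fix $t\in(0,1)$ and put $\xi=t\sqrt2\,\mathbf n$. Take a horizontal half-line from $\xi$ on which $Q$ is nondecreasing. Define a single function $\psi$ by Eq. (15), with
$$
A^{-1}=c\int h(x-\sqrt L\,\xi)\,\underline f_1(x)\,dx,
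$$
where $c$ is the constant in Eq. (18).

Then $\psi'\ge0$, $A=N^{t^2+o(1)}$ and $\mathbb E_\theta\psi^2\le N^{t^2+o(1)}$. The function $d$ is constant in this submodel, so Eq. (18) holds everywhere. At each point of the bump,
$$
\frac{\overline f_k(x)}{\underline f_1(x)}\le C\exp\big(-(\Delta-C\tau)\,t\sqrt{2L}\big),\qquad k\ne1 .
$$
By Eqs. (16)–(18), Lemma C.2 applies with
$$
\rho=0,\qquad \nu=N^{-(1-t^2)/2+o(1)},\qquad \eta=C\sqrt L\,\exp\big(-(\Delta-C\tau)\,t\sqrt{2L}\big).
$$
Since $\nu=o(\eta)$, we conclude that
$$
\limsup_N\frac{\log R_N(0,\tau)}{\sqrt{2L}}\le-t(\Delta-C\tau).
$$
Letting $t\uparrow1$ and $\tau\downarrow0$ completes the proof. ∎
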